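# List-Output Decoders for Uniform Compressive Sensing: An Energy Threshold and Almost Linear Implementations

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bit-meters does a planar circuit need in order to decode *every* $k$-sparse signal of length $n$ from a fixed set of $m$ linear measurements? We study this question in the information-friction model, for $k=n^{1-\beta}$ and circuits with polynomially many nodes and rounds. Only the decoder is charged, and its output is an unordered list of index–value pairs that may be reported at any nodes.

Over a finite field of size between $n$ and $n^{O(1)}$, the answer is $\Theta(k^{3/2}\log n)$ throughout $2k\le m\le ck\log n$, so centralized decoding is order-optimal there. At $m=Ck\log n$ it falls to $\tilde O(k^{5/4})$. For stable $\ell_1/\ell_1$ recovery of real signals with a polylogarithmic approximation factor, every matrix with at most $ck(\log n/\log\log n)^2$ rows needs $\Omega(k^{3/2}\log n)$ bit-meters. This covers all measurement-optimal schemes. In both settings, for every fixed $\delta>0$, we give deterministic decoders that use $k\,\mathrm{polylog}\,n$ measurements and $O(k^{1+\delta})$ bit-meters.

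## I. Introduction

Compressive sensing recovers a $k$-sparse vector of length $n$ from $O(k\log n)$ linear measurements, and one matrix serves for all such vectors [1], [2]. This *uniform* guarantee is compatible with fast decoding. For $k=n^{1-\beta}$ and any fixed $\delta>0$, time $O(k^{1+\delta})$ suffices with the same order of measurements [3].

Running time does not measure the energy that a chip spends on moving data. Li, Bakshi and Grover [4] asked for the least energy needed to decode, using Grover's *information-friction* model [5], in which each bit is charged for the distance it travels. They found that local decoding can greatly outperform centralized decoding, and gave circuits that use $O(\sqrt{nk})$ bit-meters.

Two features limit that result. First, the support is random and decoding fails with probability $O(k^{-1/2})$, so the guarantee is not uniform. Second, there is an output node for each of the $n$ coordinates, and $\sqrt{nk}$ is already the cost of $k$ deliveries over distance $\sqrt{n/k}$. Sublinear algorithms avoid such a dependence on $n$ by returning a list. We therefore ask: *can every sparse signal be decoded into a list using almost only local communication?*

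Collecting about $k$ measurements at one point costs $\tilde O(k^{3/2})$ bit-meters, and we know of no better earlier bound. Channel coding suggests that none exists, since fixed-schedule decoders of block length $N$ with exponentially small error need energy of order $N^{3/2}$ [5]–[7].

We show that the answer depends on the number of measurements. It changes about one logarithmic factor above the number needed for recovery alone.

| Setting | $\tilde\Omega(k^{3/2})$ is necessary if | $\tilde O(k^{5/4})$ is achievable with |
|---|---|---|
| Exact recovery over $\mathbb F_q$, $n<q\le n^{O(1)}$ | $m\le ck\log n$ | $m=O(k\log n)$ |
| Exact recovery, $b=O(\log n)$ bits per measurement | $mb\le ck\log^2 n/\log\log n$ | $mb=O(k\log^2n)$ |
| Stable recovery over $\mathbb R$, factor $O(\log n)$ | $m\le ck(\log n/\log\log n)^2$ | $m=O(k\log^2 n)$ |

The lower bounds hold for every matrix and layout, and allow randomized, data-dependent communication. In particular, no uniformly stable scheme with $O(k\log n)$ measurements, Gaussian or otherwise, improves on centralized decoding by more than logarithmic factors. With further logarithmic factors in $m$, the energy exponent can be brought arbitrarily close to $1$. Our lower bounds also hold under the output convention of [4], while our upper bounds need list output.

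Several ingredients come from earlier work. Randomly shifted partitions of a circuit are used in [4], [5], and the clearing stage is from [4]. Hashing with extractors and decoding each bucket separately is due to Indyk [8], and multi-level hashing appears in [3], [9]. Lemma 3 is a linear-algebraic relative of the lower bounds for selectors [10]. We also use a volume argument in the spirit of [11] and the classical substate argument [12]. The new steps are masks that hide the same entries from all regions of a circuit at once, and a voting rule that rejects unreliable buckets without moving their contents.

Section II sets up the model and Section III states the results. Section IV explains the ideas and Section V describes the algorithm. The proofs are in Appendices A and B.

## II. Background and Definitions

Fix $\beta\in(0,1)$ and $a\ge3$. Let $k=\lceil n^{1-\beta}\rceil$, with $n$ sufficiently large. Logarithms have base 2. Constants may depend on $a$ and $\beta$, and a tilde hides powers of $\log n$. We write $e_i$ for the $i$-th unit vector and $x_H$ for $x$ with its entries outside $H$ set to zero.

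### A. Compressive Sensing

A *scheme* consists of an $m\times n$ matrix $A$ and a circuit that receives $Ax$ and produces $\hat x$.

**Definition 1 (Signals).** A *counting signal* is a sum of at most $k$ unit vectors, with repetitions allowed. For real $x$, let $\sigma_k(x)=\min_{|H|\le k}\|x_{H^c}\|_1$.

**Definition 2 (Uniform Recovery).** A scheme is *exact* on a class of signals if, for each $x$ in the class, $\hat x=x$ with probability at least $2/3$. A real scheme is *$\gamma$-stable* if, for each $x$ with $\|x\|_1\le n$, with probability at least $2/3$,
$$\|x-\hat x\|_1\le\gamma\,\sigma_k(x)+1/n .$$

The probability is over the decoder's coins only. The matrix and layout are fixed before the signal is chosen. The terms $n$ and $1/n$ account for finite precision.

### B. Implementation Model

**Definition 3 (Decoding Circuit).** A circuit has at most $n^a$ nodes in the plane, at mutual distance at least $1$. Each measurement is stored exactly at its own *input node*. There are at most $n^a$ rounds. In each round, a node may send a word of $w=\lceil a\log n\rceil$ bits to each other node, or stay silent. Its actions may depend on its input, the messages it has received, and shared random coins.

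**Definition 4 (List Output).** At the end, each node reports some pairs $(i,\hat x_i)$ with $\hat x_i\ne0$. Unreported entries are zero. A run fails if an index is reported twice.

**Definition 5 (Bit-meters).** A message costs $w$ times the distance it travels. The *bit-meters* $\mu$ of a scheme is the supremum, over the signals it must handle, of the expected total cost.

As in [4], silence is free, and there is no charge for forming the measurements, loading them, or reading the outputs. Charging by words follows [13]. Local computation is free, but Corollary 2 removes this assumption for exact recovery.

## III. Main Results

Our first result says that schemes with few measurements cannot be decoded locally.

**Theorem 1 (Lower Bound).** There is a constant $c>0$ such that the following hold for every scheme.

1. If the scheme is exact on the $k$-sparse vectors over $\mathbb F_q$, where $n<q\le n^a$, and $m\le ck\log n$, then $\mu=\Omega(k^{3/2}\log n)$.
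2. Suppose the scheme is exact on counting signals over some field, and each measurement takes at most $2^b$ values on them, where $1\le b\le w$. If $mb\le ck\log^2n/\log\log n$, then $\mu=\Omega(k^{3/2}\log n/\sqrt{\log\log n})$.
3. If the scheme is $\gamma$-stable with $1\le\gamma\le\log^a n$, and $m\le ck(\log n/\log\log n)^2$, then $\mu=\Omega(k^{3/2}\log n)$.

The decoders in the next two theorems are deterministic and never fail. Their message schedule is fixed, so they convey nothing through silence.

**Theorem 2 (Upper Bound, Exact Recovery).** There is a constant $C$ such that, for every prime power $n<q\le n^a$ and integer $1\le L\le\sqrt{\log n}$, some scheme is exact on the $k$-sparse vectors over $\mathbb F_q$ and has
$$m\le k(C\log n)^L,\qquad \mu\le k^{1+\frac1{2L+2}}(C\log n)^{L+2}.$$
In particular, $m$ and $\mu$ can both be at most $k\,2^{O(\sqrt{\log n\log\log n})}=k^{1+o(1)}$.

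For prime $q$, the matrix can be read as an integer matrix. Reducing the measurements modulo $q$ then recovers real $k$-sparse signals with integer entries of magnitude less than $q/2$.

**Theorem 3 (Upper Bound, Stable Recovery).** There are schemes with matrix entries in $\{0,\pm1\}$ as follows.

1. An $O(\log n)$-stable scheme with $m=O(k\log^2n)$ and $\mu=\tilde O(k^{5/4})$.
2. For each fixed $\epsilon\in(0,1]$ and fixed integer $L\ge1$, a $(1+\epsilon)$-stable scheme with $m=\tilde O(k)$ and $\mu=\tilde O(k^{1+\frac1{2L+2}})$. The hidden factors depend on $L$ and $\epsilon$.

Theorems 1 and 2 locate, within a constant factor, the number of measurements at which centralized decoding stops being optimal.

**Corollary 1 (Order-tight Threshold).** Let $n<q\le n^a$. Let $\mu^*(m)$ be the infimum of $\mu$ over schemes with at most $m$ measurements that are exact on the $k$-sparse vectors over $\mathbb F_q$. Then
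$$\mu^*(m)=\begin{cases}\Theta(k^{3/2}\log n),&2k\le m\le ck\log n,\\ \tilde O(k^{5/4}),&m\ge Ck\log n.\end{cases}$$

**Corollary 2 (Charging for Gates).** Fix $\delta>0$ and let $q=2^{\lceil\log(n+1)\rceil}$. There are an explicit matrix over $\mathbb F_q$ with $\tilde O(k)$ rows and a Boolean circuit that decodes every $k$-sparse signal into a list. The circuit has a layout of area $O(k^{1+\delta})$ in Thompson's grid model [14], with input and output terminals allowed anywhere.

We do not show that the exponents above the threshold are optimal. The $\log\log n$ gaps in the last two rows of the table also remain open.

## IV. Main Ideas

### A. Lower Bound

Earlier arguments select a region and show that its output nodes lack information. With list output, no region is obliged to report anything. We must instead find many entries that are hidden from *every* region.

We group the circuit into $p=O(m/r+1)$ parties, each seeing at most $r$ measurements. On average, a message between parties must be paid for by a distance of order $\sqrt r$. We then build a *mask*, which is a part of the signal that obscures the rest, while maintaining a pool of candidate indices.

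If every remaining party learns much about a random pool index, we add such an index to the mask. This uses up some capacity of all these parties simultaneously. Otherwise, one party learns little about half of the pool. We keep that half and dismiss the party.

The size of the mask is thus governed by the capacity of a single party, and the pool is halved only $p$ times. We can afford about $\log(n/k)$ halvings, which explains the logarithmic factor in the threshold.

### B. Upper Bounds

*1) Centralized decoding.* Place the inputs in a square and send them to one node. This costs $O(wm^{3/2})$. With a Vandermonde matrix, $m=2k$ suffices.

*2) Distributed decoding.* Hash the coordinates into $B$ buckets in $D=O(\log n)$ ways, and decode each bucket recursively. A worst-case signal can overload some buckets, which may then return plausible but false lists. Comparing lists across buckets would cost about $k^{3/2}$.

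We exchange counts instead. Each bucket reports how many of its decoded indices fall into each other bucket. These votes expose every overloaded bucket, and false votes can discredit only a small fraction of the others. All but $O(B)$ coordinates then lie in a trusted bucket, and a small global sketch recovers the rest. Decoded entries stay where they were found. Only vectors of length $\tilde O(B)$ travel, each between neighboring tiles.

## V. Algorithm Description

### A. Vote-and-Clear Algorithm

**Definition 6 (Splitter).** Maps $f_1,\dots,f_D:[n]\to[B]$ define $DB$ *buckets* $v=(j,l)$, with index sets $I_v=f_j^{-1}(l)$. They form a *$(D,B,t)$-splitter* if, for every set $F$ of at most $DB/32$ buckets, at most $t$ indices lie in $D/4$ or more buckets of $F$.

Fix a splitter. A level-0 scheme, called a *tile*, is a centralized scheme for sparsity $4t$. A level-$(\ell+1)$ scheme contains one level-$\ell$ scheme for each bucket $v$, which measures $x^v=x_{I_v}$. It also contains a *clearing tile*, which measures all of $x$. It has an integer parameter $\kappa$ and runs in four stages.

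*1) First Stage (Local Decoding).* Each bucket runs its decoder and obtains a list $\hat x^v$.

*2) Second Stage (Voting).* Each bucket *nominates* a set $J_v$ of at most $\kappa$ indices.

- For exact recovery, $J_v=\operatorname{supp}\hat x^v$ if this set has at most $\kappa$ elements, and $J_v=\emptyset$ otherwise.
- For stable recovery, $J_v$ indexes the $\kappa$ nonzero entries of $\hat x^v$ of largest magnitude, or all of them if there are fewer.

The *score* of $v$ is $\sum_{v'}|J_{v'}\cap I_v|$. A bucket is *flagged* if its score exceeds $32D\kappa$.

*3) Third Stage (Ownership).* The *owner* of an index is the first unflagged bucket containing it. Let $Z$ be the set of indices without an owner. Each bucket deletes from its list the indices that it does not own. The remaining pairs form a vector $x'$, which vanishes on $Z$.

*4) Clearing Stage.* The contribution of $x'$ is subtracted from the measurements of the clearing tile. That tile decodes $x-x'$ and keeps only the pairs with index in $Z$. These pairs, together with those of $x'$, form $\hat x$.

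By induction on the level, no index is ever listed twice.

### B. Choice of Encoding Matrices

Let $\Phi$ be the matrix of a tile, with $m_0$ rows, and put $A^{(0)}=\Phi$. The matrix $A^{(\ell+1)}$ stacks $\Phi$ and the matrices $A^{(\ell)}\operatorname{diag}(\mathbf 1_{I_v})$ for all $v$.

Over $\mathbb F_q$, we take $\Phi$ to be a Vandermonde matrix with $m_0=8t$ rows and distinct nonzero evaluation points. Any $8t$ columns are independent. The tile returns the unique $4t$-sparse vector consistent with its measurements, or the empty list if there is none. Over $\mathbb R$, we use the tile of Lemma 10.

### C. Decoding Steps

The inputs of a tile occupy a square of side $O(\sqrt{m_0})$. They send their values to one of them, the *leader*, which also stores the pairs found by the tile. Tiles are placed in a row so that every sub-scheme occupies a consecutive run.

All further communication consists of *sweeps*. In a sweep, each leader in a run contributes a vector. Partial sums are passed from leader to leader along the run, and the total is passed back.

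A bucket finds its list length in one sweep. It finds its $\kappa$ largest entries by binary search on the key (magnitude, index), using $O(\log n)$ sweeps of one counter. One sweep of $DB$ counters gives every leader all the scores, after which ownership is decided locally. One sweep of $m_0$ numbers computes $\Phi x'$.

## Appendix A. Proofs of the Lower Bound

Put
$$\lambda=\log(n/k)=\Theta(\log n),\qquad h=\lfloor k/2\rfloor,\qquad N=2k\,2^{\lambda/4},\qquad T=\lceil\log\lambda\rceil .$$

**Lemma 1 (Parties).** For every scheme and every $r\ge24$, there are row submatrices $A_1,\dots,A_p$ of $A$, each with at most $r$ rows and with $p\le8m/r+1$, such that the following holds.

Let $x$ be any random signal that the scheme must handle. There is randomness $\omega$, independent of $x$, that divides the nodes among $p$ parties. The outputs of party $g$ are a function of $(\omega,A_gx,\Pi_g)$ for a discrete transcript $\Pi_g$, and
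$$\sum_g H(\Pi_g)\le p+35\mu/\sqrt r .$$

*Proof.* Let $d=\sqrt{r/24}\ge1$, and consider the squares $Q_z=dz+[0,2d)^2$ for $z\in\mathbb Z^2$. Disks of radius $1/2$ around the nodes are disjoint, so each square contains at most $4(2d+1)^2/\pi\le r/2$ nodes.

Weight each square by its number of input nodes. Each node lies in four squares, so the total weight is $4m$. Group the nonempty squares greedily, closing a group when its weight exceeds $r/2$. This gives $p\le8m/r+1$ groups of weight at most $r$. Let $A_g$ consist of the rows stored in the squares of group $g$.

Let $\omega$ consist of the decoder's coins and an independent uniform shift $\rho\in[0,d)^2$. The cells $dz+\rho+[0,d)^2\subset Q_z$ partition the plane. Party $g$ takes the cells whose squares are in group $g$. Let $\Pi_g$ list the messages it receives from other parties, each with its sender, receiver and round. The party can simulate its nodes from $(\omega,A_gx,\Pi_g)$.

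Two nodes at distance $y$ lie in different cells with probability at most $\sqrt2\,y/d$. The expected number of messages between parties is therefore at most $\sqrt2\mu/(wd)$. Each $\Pi_g$ has a prefix-free description using $5w$ bits per message and one final bit. Entropy is at most expected description length, and $5\sqrt{48}<35$. ∎

From now on, assume $p\le\lambda/64$. We verify this in each application.

Let $\xi_1,\dots,\xi_h$ be finite-valued *targets*, generated jointly with $x$ and independently of $\omega$. Call them *hidden* if, for all $g$ and $j$, every list of at most $N$ guesses computed from $(A_gx,\xi_1,\dots,\xi_{j-1})$ contains $\xi_j$ with probability at most $1/(8p)$.

**Lemma 2 (Cost of Hidden Targets).** Suppose the targets are hidden. Suppose each party computes from its outputs a list $\mathcal L_g$ of at most $2k$ guesses, and
$$\sum_j\Pr\Big[\xi_j\in\bigcup_g\mathcal L_g\Big]\ge h/4 .$$
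Then $\mu=\Omega(k\lambda\sqrt r)$.

*Proof.* Fix $g$ and $j$. Let $W=(\omega,A_gx,\xi_1,\dots,\xi_{j-1})$ and $\pi_{gj}=\Pr[\xi_j\in\mathcal L_g]$. Call a value of $\xi_j$ *likely* if its probability given $W$ exceeds $1/N$. There are at most $N$ likely values, and they do not depend on $\omega$.

Let $\mathcal E$ be the event that $\xi_j$ lies in $\mathcal L_g$ and is not likely. Since the targets are hidden, $\Pr[\mathcal E]\ge\pi_{gj}-1/(8p)$. If $\xi_j$ and $\Pi_g$ were instead drawn independently given $W$, then $\mathcal E$ would have probability at most $2k/N=2^{-\lambda/4}$. Applying data processing for relative entropy to the indicator of $\mathcal E$ gives
$$I(\xi_j;\Pi_g\mid W)\ge\Big(\pi_{gj}-\frac1{8p}\Big)\frac\lambda4-1 .$$
By the chain rule, the sum of the left side over $j$ is at most $H(\Pi_g)$. Summing over $g$ as well,
$$\sum_gH(\Pi_g)\ge h\lambda/32-hp\ge h\lambda/64 .$$
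Lemma 1 completes the proof. ∎

Below, a party whose list would exceed $2k$ entries uses the empty list instead. This never happens on a successful run.

**Lemma 3 (Linear Mask).** There are sets $S,U\subset[n]$ with $|S|\le3(r+\log p)$ and $|U|\ge n2^{-p}$ such that, for all $g$ and all $i\in U$,
$$A_ge_i\in V_g:=\operatorname{span}\{A_ge_j:j\in S\}.$$

*Proof.* Start with $S=\emptyset$, $U=[n]$, and all parties active. Say that $g$ *sees* $i$ if $A_ge_i\notin V_g$. Repeat the following while some party is active.

If an active party sees at most half of $U$, delete from $U$ the indices it sees, and deactivate it. The conclusion holds for that party from then on.

Otherwise, consider $\Psi=\sum_{g\text{ active}}2^{r-\dim V_g}$. Adding a uniform element of $U$ to $S$ halves each term with probability at least $1/2$. So some element multiplies $\Psi$ by at most $3/4$, and we add that element to $S$.

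Initially $\Psi=p2^r$. It never increases, and it is at least $1$ after each addition. There are therefore at most $(r+\log p)/\log(4/3)$ additions. The set $U$ shrinks at most $p$ times, each time by a factor of at most two. ∎

The next lemma replaces dimension by information. Its proof also amplifies the mask, because a constant chance of exposure for each of $p$ parties would be too large.

**Lemma 4 (Entropic Mask).** Let $u$ be a random vector such that
$$I\big(z;A_g(u+z)\big)\le\frac{k\lambda}{32T}\tag{1}$$
for every $g$ and every random counting signal $z$ independent of $u$. Then there are a set $U$ with $|U|\ge n2^{-p}$ and a random sum $z$ of at most $k/(2T)$ unit vectors, independent of $u$, with the following property.

Let $M_1,\dots,M_T$ be copies of $u+z$ and let $\xi_1,\dots,\xi_h$ be uniform on $U$, all mutually independent. Then the targets $\xi_j$ are hidden in
$$x=M_1+\dots+M_T+e_{\xi_1}+\dots+e_{\xi_h}.$$

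*Proof.* *Construction.* Start with $z=0$, $U=[n]$, and all parties active. For a fresh uniform $i\in U$, put
$$\Delta_g=I\big(i;A_g(u+z+e_i)\big).$$

If $\Delta_g>\lambda/16$ for every active $g$, replace $z$ by $z+e_i$. By the chain rule,
$$I\big(z+e_i;A_g(u+z+e_i)\big)=I\big(z,i;A_g(u+z+e_i)\big)=\Delta_g+I\big(z;A_g(u+z)\big).$$
A party that is still active has been active at every earlier step. Hence (1) allows at most $k/(2T)$ steps of this kind in total.

Otherwise, choose an active $g$ with $\Delta_g\le\lambda/16$. For fixed $i$, let $P_{g,i}$ be the law of $A_g(u+z+e_i)$, and let $Q_g$ be the average of these laws over $U$. Then $\Delta_g$ is the average of $\mathrm{KL}(P_{g,i}\|Q_g)$, so at least half of $U$ satisfies
$$\mathrm{KL}(P_{g,i}\|Q_g)\le\lambda/8 .\tag{2}$$
Keep only these indices and deactivate $g$.

Each later addition to $z$ convolves all the laws $P_{g,i}$ with one common law. We convolve $Q_g$ with that law too, which preserves (2). When no party is active, (2) holds for all $g$ and all $i\in U$, and $|U|\ge n2^{-p}$.

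*Amplification.* Fix $g$ and $i\in U$. Under $P_{g,i}$, the negative part of $\log(dP_{g,i}/dQ_g)$ has mean at most $(\log e)/e<1$. The positive part thus has mean at most $\lambda/8+1$. By Markov's inequality, it exceeds $\lambda/4+2$ with probability at most $1/2$.

Let $\zeta$ be the law of $A_g(u+z)$ and let $\delta_i$ be the point mass at $A_ge_i$, so that $P_{g,i}=\zeta*\delta_i$. We have shown that $\zeta=\zeta'+\zeta''$ for nonnegative measures, depending on $i$, such that $\zeta''$ has mass at most $1/2$ and
$$\zeta'*\delta_i\le4\cdot2^{\lambda/4}Q_g .$$
Telescoping gives
$$\zeta^{*T}=\zeta''^{*T}+\sum_{l=0}^{T-1}\zeta''^{*l}*\zeta'*\zeta^{*(T-1-l)}\le\zeta''^{*T}+T\,\zeta'*\zeta^{*(T-1)} .$$
So the law of $A_g(M_1+\dots+M_T+e_i)$ is at most $4T2^{\lambda/4}Q_g^*$ plus a measure of mass at most $2^{-T}$. Here $Q_g^*=Q_g*\zeta^{*(T-1)}$ is a probability law that does not depend on $i$.

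*Hiding.* Fix $j$ and condition on all the other targets. Their contribution to $A_gx$ can then be subtracted. Averaging the preceding bound over $i\in U$, a list of at most $N$ guesses contains $\xi_j$ with probability at most
$$2^{-T}+4T2^{\lambda/4}\frac N{|U|}\le\frac1\lambda+8T\,2^{p-\lambda/2}\le\frac2\lambda\le\frac1{8p}. \qquad ∎$$

### A. Proof of Theorem 1

In each part we choose $r$ and apply Lemma 1. For small enough $c$, the hypothesis on $m$ then gives $p\le8m/r+1\le\lambda/64$.

*Part 1.* Take $r=\lfloor k/12\rfloor$. Lemma 3 gives $|S|\le k/2$ and $|U|\ge k$. Choose distinct $i_1,\dots,i_h\in U\setminus S$. Let $x$ be uniform among the vectors supported in $S\cup\{i_1,\dots,i_h\}$, and put $\xi_j=(i_j,x_{i_j})$.

Whatever the targets are, $A_gx$ is uniform on $V_g$. It is therefore independent of them. A list of $N$ guesses succeeds with probability at most $N/q\le2^{1-3\lambda/4}$, so the targets are hidden.

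Let $\mathcal L_g$ consist of the pairs reported by party $g$. Each target is reported with probability at least $\frac23(1-1/q)$, so Lemma 2 applies.

*Part 2.* Take $r=\lfloor k\lambda/(32Tb)\rfloor=\Omega(k/\log\log n)$ and $u=0$. Then (1) holds because $H(A_gz)\le rb$. The signal of Lemma 4 is a counting signal.

The probability that $\xi_j$ coincides with the index of another summand is at most $k/|U|=o(1)$. If it does not, then $x_{\xi_j}=1$. Let $\mathcal L_g$ consist of the indices reported by party $g$. Each target is found with probability at least $2/3-o(1)$, so Lemma 2 applies.

*Part 3.* Put $\alpha=k/(100\gamma T\lambda)$ and
$$r=\Big\lfloor\frac{k\lambda}{32T\log(1+k/\alpha)}\Big\rfloor=\Omega\Big(\frac{k\log n}{(\log\log n)^2}\Big).$$
Let $K_g$ be the image of the unit $\ell_1$ ball under $A_g$. It is a convex body in the range of $A_g$, which has dimension at most $r$.

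Choose independent vectors $u_1,\dots,u_p$ with $\|u_g\|_1\le\alpha$ such that $A_gu_g$ is uniform on $\alpha K_g$. Put $u=\sum_gu_g$. For a counting signal $z$ we have $A_g(u_g+z)\in(\alpha+k)K_g$. Data processing and a comparison of differential entropies give
$$I\big(z;A_g(u+z)\big)\le I\big(z;A_g(u_g+z)\big)\le\log\frac{\operatorname{vol}((\alpha+k)K_g)}{\operatorname{vol}(\alpha K_g)}\le r\log(1+k/\alpha).$$
Thus (1) holds.

The signal $x$ of Lemma 4 is a counting signal $x^0$ plus a vector of $\ell_1$ norm at most $Tp\alpha\le k/(100\gamma)$. In particular, $\|x\|_1\le n$. On a successful run,
$$\|\hat x-x^0\|_1\le\frac{(\gamma+1)k}{100\gamma}+\frac1n\le\frac k{40}.$$
The set $\{i:\hat x_i\ge1/2\}$ then differs from $\operatorname{supp}x^0$ in at most $k/20$ indices.

Let $\mathcal L_g$ consist of the indices that party $g$ reports with value at least $1/2$. The expected number of repeated targets is $o(k)$. So the expected number of targets found is at least $\frac23(h-k/20)-o(k)\ge h/4$. Lemma 2 applies, and $r\ge k$. ∎

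## Appendix B. Proofs of the Upper Bounds

**Lemma 5 (Splitters).** For every $B$, there is a $(D,B,t)$-splitter with $D=\lceil8\log n\rceil$ and $t=9B$.

*Proof.* Choose all values $f_j(i)$ independently and uniformly. Fix $F$ with $|F|\le DB/32$. The number of buckets of $F$ containing a given index is a sum of independent indicators with mean at most $D/32$. By the Chernoff bound, it reaches $D/4$ with probability at most $(e/8)^{D/4}\le2^{-D/8}/n$. The probability that this happens for some $9B$ indices is at most $2^{-9DB/8}$. A union bound over the at most $2^{DB}$ sets $F$ finishes the proof. ∎

We use these splitters everywhere except in Corollary 2.

**Lemma 6 (Cost).** Suppose $m_0\ge B$ and all transmitted numbers have $O(\log n)$ bits. Then a level-$L$ scheme, $L\ge1$, has
$$m\le2m_0(DB)^L,\qquad\mu=O(wLD\,m\sqrt{m_0}).$$

*Proof.* There are $m/m_0=\sum_{\ell\le L}(DB)^\ell$ tiles. Gathering the inputs at the leaders costs $O(wm\sqrt{m_0})$. Consecutive leaders are at distance $O(\sqrt{m_0})$. They exchange $O(\log n+DB+m_0)=O(Dm_0)$ words per level. ∎

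**Lemma 7 (Voting).** Consider one level of the algorithm, and let $H\subset[n]$ have at most $K$ elements. Call $v$ *light* if $|H\cap I_v|\le s_0:=\lceil32K/B\rceil$. Whatever lists the buckets produce, $|Z|\le t$, and there is a set $G\subset[n]$ such that:

1. every unflagged bucket satisfies $|G\cap I_v|\le t+64\kappa$;
2. every $i\notin G$ lies in more than $D/4$ light buckets that do not nominate it.

*Proof.* There are at most $DB\kappa$ nominations, and each adds one to exactly $D$ scores. So at most $DB/32$ buckets are flagged, and the splitter property gives $|Z|\le t$.

Since $\sum_v|H\cap I_v|\le DK$, at most $DB/32$ buckets are not light. Let $Z'$ be the set of indices lying in at least $D/4$ of them, so that $|Z'|\le t$.

Let $P$ be the set of indices nominated at least $D/2$ times. The score of $v$ is at least $|P\cap I_v|D/2$. Hence $|P\cap I_v|\le64\kappa$ when $v$ is unflagged. The set $G=P\cup Z'$ has both properties. ∎

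**Lemma 8 (Exact Step).** Suppose the bucket schemes recover all $s$-sparse vectors. If $\kappa=\lceil32K/B\rceil$ and $t+64\kappa\le s$, then the combined scheme recovers all $K$-sparse vectors.

*Proof.* Apply Lemma 7 to $H=\operatorname{supp}x$. A light bucket decodes correctly and nominates all of $H\cap I_v$, so property 2 forces $H\subset G$. By property 1, every unflagged bucket has an $s$-sparse signal and decodes correctly. Hence $x-x'=x_Z$. This vector is $t$-sparse, and the clearing tile recovers it. ∎

For real signals we need a stronger inductive statement. Call a deterministic scheme *$(s,\epsilon,\tau)$-accurate* if, for all $x$ and all $H$ with $|H|\le s$,
$$\|(x-\hat x)_{H\cup\operatorname{supp}\hat x}\|_1\le\epsilon\,(\|x_{H^c}\|_1+\tau).\tag{3}$$
This implies $\|x-\hat x\|_1\le(1+\epsilon)\sigma_s(x)+\epsilon\tau$. For now we allow numbers of any magnitude. Their lengths are bounded in the proof of Theorem 3.

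**Lemma 9 (Truncation).** Let $|H|\le s$, $0<\epsilon\le1$, $\kappa\ge2s/\epsilon$ and $\eta\ge\|x_{H^c}\|_1$. Let $J$ index the $\kappa$ nonzero entries of $z$ of largest magnitude, or all of them if there are fewer. If $\|(x-z)_{H\cup J}\|_1\le\epsilon\eta$, then $\|(x-z_J)_{H\cup J}\|_1\le3\epsilon\eta$.

*Proof.* We may assume $|J|=\kappa$, since otherwise $z_J=z$. Then $|J\setminus H|\ge s/\epsilon$ and $\|z_{J\setminus H}\|_1\le2\eta$. Every entry of $z$ outside $J$ therefore has magnitude at most $2\epsilon\eta/s$. Thus $\|z_{H\setminus J}\|_1\le2\epsilon\eta$, and the triangle inequality gives the claim. ∎

We use the following consequence of [1] and [15]. For $s'\le n$, there is a $\pm1$ matrix $\Phi$ with $O(s'\log n)$ rows such that, for all $x$ and all $y$ with $\|y-\Phi x\|_\infty\le\nu$, $\ell_1$ minimization returns $z$ with
$$\|x-z\|_2\le C_0\big(\sigma_{s'}(x)/\sqrt{s'}+\nu\big).\tag{4}$$
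Here $C_0$ is an absolute constant.

**Lemma 10 (Real Tile).** Let $0<\epsilon\le1$ and $s/\epsilon^3=o(n)$. There is an $(s,\epsilon,n^{-3})$-accurate tile with a $\pm1$ matrix of $O(s\epsilon^{-3}\log n)$ rows. It uses measurements rounded to multiples of $n^{-4}$, and its outputs are such multiples.

*Proof.* Use (4) with $s'=\lceil72(C_0+1)^2s/\epsilon^3\rceil$ and $\nu=n^{-4}$, and round $z$ to multiples of $n^{-4}$. For $|H|\le s$ and $\eta=\|x_{H^c}\|_1+n^{-3}$, we obtain
$$\|x-z\|_2\le(C_0+1)\eta/\sqrt{s'} .$$
Let $J$ be as in Lemma 9 with $\kappa=\lceil6s/\epsilon\rceil$. Since $|H\cup J|\le8s/\epsilon$, the Cauchy–Schwarz inequality gives $\|(x-z)_{H\cup J}\|_1\le\epsilon\eta/3$. Output $z_J$ and apply Lemma 9 with $\epsilon/3$. ∎

**Lemma 11 (Stable Step).** Let $\epsilon\le1$. Suppose the bucket schemes are $(s,\epsilon,\tau)$-accurate and the clearing tile is $(t,\epsilon,\tau)$-accurate. Put $s_0=\lceil32K/B\rceil$ and $\kappa=\lceil2s_0/\epsilon\rceil$. If $t+64\kappa\le s$, then the combined scheme is $(K,51D\epsilon,B\tau)$-accurate.

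*Proof.* Fix $H$ with $|H|\le K$ and take $G$ from Lemma 7. Put
$$\eta=\|x_{H^c}\|_1+B\tau,\qquad\eta_v=\|x_{I_v\setminus H}\|_1+\tau .$$
Then $\sum_v\eta_v=D\eta$.

For a light bucket, apply (3) to $x^v$ and $H\cap I_v$, followed by Lemma 9. This gives $\|x_{(H\cap I_v)\setminus J_v}\|_1\le3\epsilon\eta_v$. Summing over light buckets and using property 2,
$$\|x_{H\setminus G}\|_1\le12\epsilon\eta,\qquad\text{and hence}\qquad\|x_{G^c}\|_1+B\tau\le13\eta .\tag{5}$$

For an unflagged bucket, property 1 lets us apply (3) to $x^v$ and $G\cap I_v$. The right sides sum to at most $\epsilon D(\|x_{G^c}\|_1+B\tau)\le13D\epsilon\eta$. Each $i\in(G\cup\operatorname{supp}x')\setminus Z$ contributes $|x_i-x'_i|$ to the left side for its owner.

At the remaining indices of $H\setminus Z$ the error is $|x_i|$, and (5) bounds their total. Therefore
$$\|(x-x')_{(H\cup\operatorname{supp}x')\setminus Z}\|_1\le25D\epsilon\eta .\tag{6}$$

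It follows that $\|(x-x')_{Z^c}\|_1+\tau\le\eta+25D\epsilon\eta\le26D\eta$. Apply (3) to the clearing tile, with signal $x-x'$ and set $Z$. This gives $\|(x-\hat x)_Z\|_1\le26D\epsilon\eta$. Outside $Z$ we have $\hat x=x'$, so adding (6) proves the claim. ∎

### A. Proof of Theorem 2 and Corollary 1

Put $k_\ell=4t(B/2^{12})^\ell$ with $t=9B$. Let $B$ be the least power of two for which $k_L\ge k$. Then $k_L\le2^{L+1}k$ and $B=\Theta(k^{1/(L+1)})$. In particular, $B\ge2^{13}$ for large $n$.

With $s=k_\ell$ and $K=k_{\ell+1}$, we have
$$t+64\lceil32K/B\rceil\le t+s/2+64\le s .$$
By Lemma 8 and induction, level $L$ recovers all $k_L$-sparse vectors. Lemma 6, with $m_0=8t$, gives
$$m\le16t(DB)^L=4k_L(2^{12}D)^L\le8k(2^{13}D)^L,\qquad\mu=O(wLD\,m\sqrt B).$$
These are the stated bounds. The numbers of nodes and rounds are $O(LDm)\le n^a$. The last claim of Theorem 2 follows by taking $L=\lceil\sqrt{\log n/\log\log n}\,\rceil$.

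For Corollary 1, combine Part 1 of Theorem 1, the centralized Vandermonde decoder, and the case $L=1$. ∎

### B. Proof of Theorem 3

For Part 1, take $L=1$ and $\epsilon_0=1$. For Part 2, let $\epsilon_0$ be the largest power of two not exceeding $\epsilon(51D)^{-L}$. In both cases put
$$k_\ell=4t(\epsilon_0B/2^{14})^\ell,\qquad\epsilon_\ell=(51D)^\ell\epsilon_0,\qquad\tau_\ell=B^\ell n^{-3},$$
so that $\epsilon_\ell\le1$ for $\ell<L$. Let $B$ be the least power of two for which $k_L\ge k$. Then $k_L=O(k)$ and $B=\tilde\Theta(k^{1/(L+1)})$.

Use the tiles of Lemma 10 with sparsity $4t$ and accuracy $\epsilon_0$. With $s=k_\ell$ and $K=k_{\ell+1}$, the parameter of Lemma 11 satisfies $\kappa\le3(32K/B+1)/\epsilon_0$. For large $n$,
$$t+64\kappa\le t+3s/8+192/\epsilon_0\le s .$$
By induction, level $\ell$ is $(k_\ell,\epsilon_\ell,\tau_\ell)$-accurate. Since $B^L\le n$, we have $\epsilon_L\tau_L\le1/n$. The scheme is therefore $(1+51D)$-stable in Part 1 and $(1+\epsilon)$-stable in Part 2.

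We next check the precision. List values are multiples of $n^{-4}$ and $\Phi$ has entries $\pm1$, so sweeps compute $\Phi x'$ exactly. The clearing tile sees only the rounding error of its own inputs. Taking $H=\emptyset$ in (3) shows that all list values are polynomially bounded when $\|x\|_1\le n$. Every transmitted number thus has $O(\log n)$ bits.

Lemma 6, with $m_0=\Theta(B\epsilon_0^{-3}\log n)$, now gives
$$m=O(k\,\epsilon_0^{-L-3}\log^{L+1}n),\qquad\mu=\tilde O(m\sqrt B).$$
Both parts follow. ∎

### C. Proof of Corollary 2

We use the explicit strong extractors of [16]. For $B$ a power of two with $B^2\le n$, they provide $D=\log^{O(1)}n$ maps $f_j:[n]\to[B]$, computable in time $\log^{O(1)}n$, with the following property. If $j$ is uniform and $i$ is uniform on any set of at least $B^2$ indices, then $(j,f_j(i))$ is within total variation distance $1/8$ of uniform. Since $1/4>1/32+1/8$, these maps form a $(D,B,B^2)$-splitter.

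Repeat the proof of Theorem 2 with $t=B^2$ and a fixed $L$. This gives $B=O(k^{1/(L+2)})$ and $m=\tilde O(k)$.

Take the Vandermonde point of index $i$ to be the field element with binary representation $i$. Reed–Solomon syndrome decoding, including root finding in characteristic two, then takes deterministic time polynomial in $t$ and $\log n$. So does the rest of a leader's work.

Because the schedule is fixed, each tile can be replaced by a Boolean circuit with $(B\log n)^{O(1)}$ gates and terminals, where the exponent does not depend on $L$. Giving each gate and wire its own grid tracks places this circuit in a square of side $(B\log n)^{O(1)}$. Wires between tiles join only consecutive squares. The total area is at most $m(B\log n)^{O(1)}$, which is $O(k^{1+\delta})$ for a large enough $L$. ∎
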